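# One plan for all quantiles in semidiscrete optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport plan that minimizes one quantile of the cost may do badly at another. We ask how close a single plan can come to being optimal at all quantiles, and give the exact worst-case answer. Let $\alpha^*(t)$ be the largest probability with which a plan can keep the cost at most $t$. Every instance has a plan with $P(\text{cost}\le t)\ge g(\alpha^*(t))$ for all $t$ if and only if $g$ lies below the distribution function of a sum of two, possibly dependent, standard uniform variables. With $K$ target points of arbitrary masses, the best linear guarantee is exactly $K/(2K-1)$, and we determine how it grows with spare capacity. We also find the best additive guarantee, the best guarantee on any range of levels, and the exact constant for any number of marginals.

## 1 Introduction

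Optimal transport selects a joint distribution $\pi$, or *plan*, for random variables $X$ and $Y$ with prescribed marginals. Each plan induces a distribution of the cost $c(X,Y)$, which is traditionally judged by its mean. Zhu and Ryzhov (2026) proposed to judge it by a quantile. They solved the resulting problem in the semidiscrete setting, where $X$ can be viewed as the location of a customer and $Y$ as one of $K$ facilities. Their central object is the function
$$\alpha^*(t)=\max_\pi P_\pi\big(c(X,Y)\le t\big),$$
whose inverse gives the optimal quantiles.

The maximizing plan depends on $t$. In their partitioning example, the plan that minimizes the median has 95th percentile $0.88$, against an optimum of $0.57$. The plan that minimizes the 95th percentile has median $0.39$, against an optimum of $0.21$. A planner who cares about several levels must still implement one plan. How much of the curve $\alpha^*$ can that plan deliver?

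We say that $\pi$ *attains* a function $g:[0,1]\to[0,1]$ if
$$P_\pi\big(c(X,Y)\le t\big)\ge g\big(\alpha^*(t)\big)\qquad\text{for all } t\in\mathbb R. \tag{1}$$
For nondecreasing $g$, this implies that the $g(\alpha)$-quantile under $\pi$ is at most the optimal $\alpha$-quantile, for every $\alpha$. We measure the loss in probability because a loss in cost can be magnified arbitrarily by an increasing transformation of $c$.

The closest earlier work concerns matchings that are large in every prefix of a list of edges. This objective appears in incremental optimization (Hartline and Sharp 2006) and in online matching. It is folklore that the greedy algorithm attains $g(s)=s/2$; its geometric version is the stable allocation of Hoffman et al. (2006). Gamlath et al. (2019) showed that no larger constant works for all graphs, and our extremal instances are adapted from theirs. Wajc (2026) obtained $\frac12+\frac1{2N}$ for graphs with $N$ vertices of unit capacity, a gain that vanishes when the customers form a continuum. For hypergraphs with edges of size $n$, the online ratio is $(1+o(1))/\ln n$ (Tröbst and Udwani 2024). We know of no earlier description of all attainable $g$, and of no exact constant in terms of the number of facilities or marginals.

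Our analysis has four steps.

1. We rearrange the dual variables of (1). This turns a certificate of infeasibility for any instance into one for an explicit instance on the line, which we call a *ladder*.
2. We deduce that $g$ is always attainable if and only if $g(s)\le P(U+V\le s)$ for some coupling of standard uniform variables $U,V$. Such sums were studied by Mao et al. (2019) and by Chaudhary and Khandelwal (2026). It follows that the optimal additive loss is $1/3$, and that the optimal ratio on the levels $[\alpha_0,\alpha_1]$ is $\frac12(1+\alpha_0^2/\alpha_1^2)$.
3. For $K$ facilities, we prove a sharp inequality for staircase functions by a random scheduling argument. It gives the optimal ratio $K/(2K-1)$ and the entire tradeoff with spare capacity.
4. For $n$ marginals, we show that the optimal ratio is the reciprocal of the constant that Vovk and Wang (2020) found for the harmonic mean of $n$ p-values.

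We then show that the plans can be learned from samples without a tie-breaking rule. Finally, we turn to geographical partitioning, where the worst case for $K$ facilities already occurs for Euclidean distance in the plane.

## 2 Modeling and analysis

An *instance* consists of a random vector $X$ with a density, a probability vector $p$ with $K$ positive entries, and a measurable real-valued cost $c(x,k)$. A plan is specified by measurable probabilities $P(Y=k\mid X=x)$. For $b\ge1$, let $\Pi_b$ be the set of plans with
$$P(Y=k)\le b\,p_k,\qquad k=1,\dots,K. \tag{2}$$
Thus $\Pi_1$ consists of the usual transport plans, and $b>1$ represents spare capacity. The benchmark $\alpha^*$ is always computed over $\Pi_1$. We call $g$ *universal* if every instance has a plan in $\Pi_1$ that attains it.

Section 2.1 develops the dual argument, and Section 2.2 characterizes the universal functions. Section 2.3 treats a fixed number of facilities. Section 2.4 treats general marginals.

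### 2.1 First building block: rearranging a certificate

We use the following standard alternative (Fan 1957).

**Lemma 2.1.** *Let $\Gamma$ be a nonempty compact convex set, let $(\ell_i)_{i\in I}$ be upper semicontinuous affine real functions on $\Gamma$, and let $\gamma_i\in\mathbb R$. Suppose that $\max_\Gamma\sum_i\lambda_i\ell_i\ge\sum_i\lambda_i\gamma_i$ for every finitely supported $\lambda\ge0$. Then some point of $\Gamma$ satisfies $\ell_i\ge\gamma_i$ for all $i$.*

**Proof:** For finite $I$, the set $\{y: y\le \ell(\pi)\text{ for some }\pi\in\Gamma\}$ is closed, convex and downward closed. A hyperplane strictly separating it from $\gamma$ would have a nonnegative normal, contrary to the hypothesis. The general case follows from the finite intersection property. $\square$

Given thresholds $t_1,\dots,t_L$ and weights $\zeta_1,\dots,\zeta_L\ge0$, define
$$w(z)=\sum_l\zeta_l 1_{\{z\le t_l\}},\qquad W(s)=\sum_l\zeta_l1_{\{s\le\alpha^*(t_l)\}}.$$
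A *cover* consists of a bounded measurable function $\phi\ge0$ and a vector $\psi$ with $\min_k\psi_k=0$, such that
$$\phi(x)+\psi_k\ge w(c(x,k))\qquad\text{for all }x,k.$$

**Proposition 2.1.** *Some plan in $\Pi_b$ attains $g$, provided that*
$$\mathbb E\,\phi(X)+b\,p^\top\psi\ge\sum_l\zeta_l\,g(\alpha^*(t_l)) \tag{3}$$
*for all thresholds, weights and covers.*

**Proof:** The set of all plans, without (2), is convex and weakly compact in $L^2$ of the law of $X$. The constraints (1) and (2) are linear and weakly continuous. Give them multipliers $\zeta\ge0$ and $\psi\ge0$. By Lemma 2.1, it suffices to verify (3) with
$$\phi(x)=\max_k\big[w(c(x,k))-\psi_k\big].$$
Subtracting $\min_k\psi_k$ from every $\psi_k$ changes the left side of (3) by $(1-b)\min_k\psi_k\le0$. After this subtraction, $(\phi,\psi)$ is a cover. $\square$

For a bounded random variable $Z\ge0$, let
$$Z^\downarrow(u)=\inf\{z\ge0:P(Z>z)\le u\},\qquad u\ge0.$$
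This function is nonincreasing, vanishes for $u\ge1$, integrates to $\mathbb EZ$, and satisfies $P(Z>Z^\downarrow(u))\le u$. Given a cover, let $f(u)$ be the left limit of $\phi(X)^\downarrow$ at $u>0$, and let $h=(\psi_Y)^\downarrow$ with $Y\sim p$.

The next lemma removes the cost function from the problem. Its proof applies the union bound behind Makarov's (1981) inequality to the dual variables.

**Lemma 2.2.** *For all $u>0$ and $v\ge0$, we have $W(u+v)\le f(u)+h(v)$.*

**Proof:** We may assume that $u+v\le\alpha^*(t_l)$ for some $l$. Let $t$ be the smallest such threshold, so that $W(u+v)\le w(t)$. Fix $0<u'<u$, and take a plan in $\Pi_1$ under which $\{c(X,Y)\le t\}$ has probability greater than $u'+v$.

The events $\{\phi(X)>\phi(X)^\downarrow(u')\}$ and $\{\psi_Y>h(v)\}$ have probabilities at most $u'$ and $v$. Hence some pair $(x,k)$ with $c(x,k)\le t$ belongs to neither. For this pair,
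$$w(t)\le w(c(x,k))\le\phi(x)+\psi_k\le\phi(X)^\downarrow(u')+h(v).$$
Now let $u'\uparrow u$. $\square$

Given an ordering of the facilities, let $v_k$ be the sum of $p_j$ over the facilities $j$ that precede $k$. If $\psi$ is nonincreasing in this ordering, then $P(\psi_Y>\psi_k)\le v_k$, so $h(v_k)\le\psi_k$. Therefore
$$W(u+v_k)\le f(u)+\psi_k,\qquad u>0,\quad k=1,\dots,K. \tag{4}$$

### 2.2 Characterization of universal guarantees

The *ladder* associated with $p$ and an ordering is the instance with $X$ uniform on $[0,1]$ and $c(x,k)=x+v_k$.

Every ladder has $\alpha^*(s)=s$ for $s\in[0,1]$. The upper bound holds because $c(x,k)\ge x$. For the lower bound, let $Y$ be the index $k$ for which $(s-X)\bmod 1$ lies in $[v_k,v_k+p_k)$. Then $Y\sim p$, and the cost is at most $s$ whenever $X\le s$.

**Theorem 2.1.** *Fix $p$, $b$ and $g$. Every instance with probability vector $p$ has a plan in $\Pi_b$ attaining $g$ if and only if each of the $K!$ ladders does.*

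**Proof:** Only sufficiency needs proof. Take any instance, thresholds, weights and cover. Order the facilities so that $\psi$ is nonincreasing, and let $(U,Y')$ be a plan in $\Pi_b$ attaining $g$ in the corresponding ladder. By (4),
$$\mathbb E\,\phi(X)+b\,p^\top\psi\ \ge\ \mathbb E\big[f(U)+\psi_{Y'}\big]\ \ge\ \mathbb E\,W(U+v_{Y'})=\sum_l\zeta_l\,P\big(U+v_{Y'}\le\alpha^*(t_l)\big).$$
The last sum is at least $\sum_l\zeta_lg(\alpha^*(t_l))$, so Proposition 2.1 applies. $\square$

When $p$ is also allowed to vary, the ladders can be replaced by a single limiting instance.

**Theorem 2.2.** *A function $g$ is universal if and only if there are random variables $U,V$, each uniform on $[0,1]$, such that*
$$g(s)\le P(U+V\le s)\qquad\text{for all }s\in[0,1]. \tag{5}$$

**Proof:** If (5) holds, Lemma 2.2 gives
$$\mathbb E\,\phi(X)+p^\top\psi=\mathbb E\big[f(U)+h(V)\big]\ge\mathbb E\,W(U+V)\ge\sum_l\zeta_lg(\alpha^*(t_l))$$
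for every cover. This is (3) with $b=1$.

Conversely, let $g$ be universal. For each $K$, take a plan attaining $g$ in a ladder with $p_k=1/K$. Along a subsequence, the pairs $(X,v_Y)$ converge in distribution to a pair $(U,V)$ with uniform marginals. Since $\{u+v\le s\}$ is closed, the portmanteau theorem gives (5). $\square$

Theorem 2.2 turns results about sums of uniform variables into sharp results about transport. The following two are proved in the Appendix.

**Corollary 2.1.**

*(a) For $0\le\delta<1$, the function $(s-\delta)_+$ is universal if and only if $\delta\ge1/3$.*

*(b) For $0\le\alpha_0<\alpha_1\le1$ and $0<\rho\le1$, the function $\rho s\,1_{\{\alpha_0\le s\le\alpha_1\}}$ is universal if and only if*
$$\rho\le\frac12\Big(1+\frac{\alpha_0^2}{\alpha_1^2}\Big).$$

For example, the optimal ratio is about $0.639$ for the levels from the median to the 95th percentile, and about $0.913$ from the 90th to the 99th. The case $\alpha_0=0$ recovers the known constant $1/2$.

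### 2.3 The exact constant for $K$ facilities

For $K\ge2$, define $\rho_K$ on $[1,\infty)$ by
$$\rho_K(b)=\frac{bK}{bK+K-1}\qquad\text{when $bK$ is an integer},$$
and by linear interpolation between these points.

**Theorem 2.3.** *Every instance with $K$ facilities has a plan $\pi\in\Pi_b$ such that*
$$P_\pi\big(c(X,Y)\le t\big)\ge\rho_K(b)\,\alpha^*(t)\qquad\text{for all }t.$$
*For every $K\ge2$ and $b\ge1$, the constant is best possible, even for Euclidean distance in the plane. In particular, the optimal constant for ordinary transport plans is $K/(2K-1)$.*

Taking $u=v$ in Lemma 2.2 gives $\int W\le2(\int f+\int h)$. This is a weak form of the complemented Brunn–Minkowski inequality (Milman and Rotem 2014), and it yields only $1/2$. The improvement comes from the fact that $h$ has at most $K$ steps. The following inequality, proved in the Appendix, is the main technical result.

**Lemma 2.3.** *Let $\psi_1\ge\dots\ge\psi_K=0$ and $v_k=p_1+\dots+p_{k-1}$. Suppose that nonnegative integrable functions $f,W$ on $(0,\infty)$ satisfy (4). Then, for every integer $a\ge1$,*
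$$\frac1{a+K-1}\int_0^\infty W\ \le\ \frac1a\int_0^\infty f+\frac1K\,p^\top\psi. \tag{6}$$

**Proof of Theorem 2.3:** Take a cover and relabel the facilities so that $\psi$ is nonincreasing. Multiplying (6) by $a$ gives
$$\rho_K(b)\sum_l\zeta_l\,\alpha^*(t_l)\le\mathbb E\,\phi(X)+b\,p^\top\psi$$
for $b=a/K$. Convex combinations extend this to every $b\ge1$, and Proposition 2.1 supplies the plan.

For sharpness, let $a=\lfloor bK\rfloor$ and $M=a+K-1$. Let $X$ be uniform on the union of the discs of radius $1/4$ centered at $(i,0)$, $i=0,\dots,M-1$. Place facility $k$ at $(1-k,0)$, with $p_k=1/M$ for $k<K$ and $p_K=a/M$. For an integer $j$, a point of disc $i$ is within distance $j-\frac12$ of facility $k$ exactly when $i+k\le j$.

For $1\le j\le M$, we may send each disc $i<j$ to facility $\min(j-i,K)$ without exceeding any $p_k$. Thus $\alpha^*(j-\frac12)\ge j/M$. Suppose that a plan in $\Pi_b$ attains $g(s)=\rho s$, and let $I$ be the index of the disc containing $X$. Then
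$$\begin{aligned}
\rho\,\frac{M+1}2&\le\sum_{j=1}^MP(I+Y\le j)=\mathbb E(a+K-I-Y)_+\\
&\le\mathbb E(a-I)_++\mathbb E(K-Y)\le\frac{a(a+1)+bK(K-1)}{2M}.
\end{aligned}$$
The resulting bound on $\rho$ is affine in $b$. It equals $a/M$ at $bK=a$ and $(a+1)/(M+1)$ at $bK=a+1$, so it equals $\rho_K(b)$. $\square$

The worst case above has one large facility. Theorem 2.1 also settles the case of equal capacities; the proof is in the Appendix.

**Proposition 2.2.** *Among instances with $p_k=1/K$ and $b=1$, the optimal constant is $(a+1)/(2a+1)$, where $a=\lfloor K/2\rfloor$.*

For even $K$, this equals the upper bound $\frac12+\frac1{2K+2}$ of Gamlath et al. (2019). That bound is therefore achievable in every instance when the costs are known in advance.

### 2.4 General marginals

Now let $X_1,\dots,X_n$ have arbitrary prescribed laws on Polish spaces, and let $c(x_1,\dots,x_n)$ be real-valued and lower semicontinuous. Define $\alpha^*$ and (1) using all couplings of these laws, and set
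$$A_n=\inf_{y>0}\frac{(n+y)\ln(1+y)}{y}.$$

**Theorem 2.4.** *For $n=2$, every $g$ satisfying (5) is attained by some coupling. For every $n\ge2$, some coupling attains $g(s)=s/A_n$, and no larger constant works for all marginals and costs.*

The proof is in the Appendix. Here $A_2=2$, $A_3\approx2.746$ and $A_n\sim\ln n$. The greedy ratio $1/n$ is thus optimal only for two marginals.

## 3 Algorithms and performance guarantees

The proofs above establish existence. We now show that any attainable guarantee can also be learned from samples of $X$. The method is a standard use of online learning on dual variables, as in Agrawal and Devanur (2015). We return to the semidiscrete setting with $b=1$.

In the proof of their Proposition 2.5, Zhu and Ryzhov (2026) show that
$$\alpha^*(t)=\min_{\emptyset\ne S\subseteq\{1,\dots,K\}}\Big\{1-\sum_{k\in S}p_k+P\Big(\min_{k\in S}c(X,k)\le t\Big)\Big\}. \tag{7}$$
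Draw $N$ independent samples, and let $\hat\alpha$ be the empirical version of (7). Let $t_1,\dots,t_L$ be the observed costs, so that $L\le NK$. Put $\gamma_l=g(\hat\alpha(t_l))$, and add $t_0=-\infty$ and $\gamma_0=0$.

Start with $\zeta^1$ uniform on $\{0,\dots,L\}$ and $\psi^1=0$. For $m=1,\dots,N$, let $y^m(x)$ be the smallest index maximizing
$$\sum_l\zeta^m_l1_{\{c(x,k)\le t_l\}}-\psi^m_k.$$
Draw a fresh sample $X^m$, put $Y^m=y^m(X^m)$, and record
$$r^m_l=\gamma_l-1_{\{c(X^m,Y^m)\le t_l\}},\qquad e^m_k=1_{\{Y^m=k\}}-p_k.$$
Then update
$$\zeta_l^{m+1}\propto\zeta_l^m\exp\Big(\sqrt{\ln(L+1)/N}\;r_l^m\Big),\qquad \psi^{m+1}=\operatorname{proj}_{[0,1]^K}\Big(\psi^m+\sqrt{K/N}\;e^m\Big),$$
where $\zeta^{m+1}$ is normalized to sum to one. The output $\hat\pi$ assigns a new customer by a rule chosen uniformly from $y^1,\dots,y^N$. This averaging takes the place of a tie-breaking rule.

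**Theorem 3.1.** *Suppose that $g$ is 1-Lipschitz, that $g(0)=0$, and that some plan in $\Pi_1$ attains $g$. Then, for an absolute constant $C$,*
$$\mathbb E\Big[\sup_t\Big(g(\alpha^*(t))-P_{\hat\pi}\big(c(X,Y)\le t\big)\Big)_++\sum_k\big(P_{\hat\pi}(Y=k)-p_k\big)_+\Big]\le C\sqrt{\frac{K+\ln N}{N}}.$$

The proof is in the Appendix. The theorem applies in every instance to $g(s)=Ks/(2K-1)$ and to $g(s)=(s-\frac13)_+$. It requires no regularity of the cost distribution.

## 4 Application: geographical partitioning

Two facilities are enough to separate the familiar partitioning rules. Place them at $(0,0)$ and $(3,0)$, with equal capacities and Euclidean cost. Let the customers be uniform on two discs of radius $0.1$, centered at $(-2,0)$ and $(1,0)$.

Suppose that a plan sends mass $z$ from the eastern disc to the first facility. It must then send mass $z$ from the western disc to the second, so
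$$P(c\le1.1)=z,\qquad P(c\le2.1)=1-z.$$
The benchmarks are $\alpha^*(1.1)=1/2$ and $\alpha^*(2.1)=1$. The table gives the fraction of each benchmark that a plan delivers.

| Plan | $z$ | Fraction at $t=1.1$ | Fraction at $t=2.1$ |
|---|---|---|---|
| Mean-minimizing (weighted Voronoi) | $0$ | $0$ | $1$ |
| Optimal 95th percentile | $\le0.05$ | $\le0.1$ | $\ge0.95$ |
| Optimal median, or greedy | $1/2$ | $1$ | $1/2$ |
| Theorem 2.3 | $1/3$ | $2/3$ | $2/3$ |

The Voronoi partition therefore has no positive linear guarantee. The last plan delivers at least $2/3$ at every threshold. With six facilities, as in the example of Zhu and Ryzhov, the sharp guarantee is $6/11$. It rises to $9/14$ if each facility may take $50\%$ more customers.

The plans of Zhu and Ryzhov are randomized. For finitely many thresholds, randomization can be avoided. Since $X$ is atomless, the theorem of Dvoretzky et al. (1951) gives a deterministic assignment with the same values of $P(Y=k)$ and $P(c\le t_l)$; see also Bansil and Kitagawa (2020). When all thresholds matter, randomization can be necessary.

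**Proposition 4.1.** *Let $K\ge2$ and $\rho=K/(2K-1)$. In the ladder with $p=(1,\dots,1,K)/(2K-1)$, in this order, no deterministic plan in $\Pi_1$ attains $g(s)=\rho s$.*

**Proof:** Rescale by $M=2K-1$, so that $X$ is uniform on $[0,M]$ and $c=X+Y-1$. Every plan in $\Pi_1$ satisfies
$$\int_0^MP(c\le t)\,dt=\mathbb E(2K-X-Y)_+\le\mathbb E(K-X)_++\mathbb E(K-Y)=\frac K2=\int_0^M\frac{\rho t}M\,dt.$$
A plan attaining $g$ therefore has $P(c\le t)=\rho t/M$ for almost every $t\in[0,M]$. For $t<1$, this says that $P(X\le t,Y=1)=\rho P(X\le t)$. Hence $P(Y=1\mid X)=\rho\in(0,1)$ almost everywhere on $[0,1]$. $\square$

## 5 Conclusion

The conflict between quantile levels in optimal transport is greatest when the cost is a sum of two uniform variables. This fact determines every guarantee that a single plan can offer across all instances. Its semidiscrete form reduces each capacity vector to finitely many instances on the line, and leads to the exact constant for $K$ facilities.

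We have not found a closed formula for the optimal ratio for each individual $p$. For three or more marginals, we have determined the best linear guarantee but not the set of all guarantees.

## 6 Appendix: proofs

### 6.1 Proof of Corollary 2.1

Let $Z$ take values in $[0,1]$, let $0<m\le1$, and consider $g(s)=mP(Z\le s)$.

*Step 1: if $g$ is universal, then $m\le\mathbb EZ$.* Take $U,V$ as in (5). Let $q$ and $q_Z$ be the quantile functions of $U+V$ and $Z$. Then $q(mu)\le q_Z(u)$ for $0<u<1$, so $\int_0^mq\le m\,\mathbb EZ$.

Let $B$ be an event of probability $m$ on which $U+V$ takes its smallest values. Each of $\mathbb E[U1_B]$ and $\mathbb E[V1_B]$ is at least $m^2/2$. Hence $\int_0^mq=\mathbb E[(U+V)1_B]\ge m^2$, which proves the claim.

*Step 2: if $Z$ has a unimodal density, $Z\le2\mathbb EZ$ and $m\le\mathbb EZ$, then $g$ is universal.* We may take $m=\mathbb EZ$. Theorem 3.2 of Mao et al. (2019) states that every law on $[0,2]$ with mean $1$ and a unimodal density is the law of a sum of two standard uniform variables. Write $Z/m$ in distribution as such a sum $U'+V'$.

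With probability $m$, set $(U,V)=(mU',mV')$. Otherwise, let $U=V$ be uniform on $[m,1]$. Both variables are uniform on $[0,1]$, and (5) holds. The same construction works for weak limits of such $Z$ with a fixed mean, because the set of laws of $U'+V'$ is weakly closed.

*Step 3: the two cases.* For (a), take $Z$ uniform on $[\delta,1]$ and $m=1-\delta$. Then $Z\le2\mathbb EZ$, and $m\le\mathbb EZ$ is equivalent to $\delta\ge1/3$.

For (b), Theorem 2.2 allows us to replace the function by its least nondecreasing majorant. This majorant is $mP(Z\le s)$, where $m=\rho\alpha_1$ and $Z=\max(\alpha_0,\alpha_1R)$ with $R$ uniform on $[0,1]$. We have
$$\mathbb EZ=\frac{\alpha_0^2+\alpha_1^2}{2\alpha_1},\qquad Z\le\alpha_1\le2\mathbb EZ.$$
If $\alpha_0>0$, spread the atom at $\alpha_0$ uniformly over $[\alpha_0-\varepsilon,\alpha_0+\varepsilon]\subset[0,\alpha_1]$. This gives a unimodal density with the same mean, and we let $\varepsilon\downarrow0$. Steps 1 and 2 show that universality is equivalent to $\rho\alpha_1\le\mathbb EZ$, which is the stated condition. $\square$

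### 6.2 Proof of Lemma 2.3

Write $F=\int_0^\infty f$ and $H=p^\top\psi$. For $k<K$, let $d_k=\psi_k-\psi_{k+1}$. Sums over $k$ below run from $1$ to $K-1$.

*Step 1: reduction to scheduling.* We claim that, whenever $0\le\xi_1\le\dots\le\xi_{K-1}$,
$$\int_0^\infty W\le F+H+\sum_k\int_{\xi_k}^{\xi_k+p_k}f+\sum_kd_k\xi_k. \tag{8}$$
Put $\xi_0=s_0=0$, $s_k=v_{k+1}+\xi_k$ for $k<K$, and $s_K=\infty$. On $(s_{k-1},s_k)$ we have $s>v_k$, so (4) gives $W(s)\le f(s-v_k)+\psi_k$. After integration, the terms containing $f$ add up to
$$\sum_k\int_{\xi_{k-1}}^{\xi_k+p_k}f+\int_{\xi_{K-1}}^\infty f=F+\sum_k\int_{\xi_k}^{\xi_k+p_k}f.$$
Since $\psi_K=0$, the other terms add up to
$$\sum_k\psi_k(p_k+\xi_k-\xi_{k-1})=H+\sum_kd_k\xi_k.$$
This proves (8). We will regard $\xi_k$ as the starting time of a job of length $p_k$.

*Step 2: a convex minorant.* Let $\hat\psi$ be the greatest convex function on $[0,v_K]$ with $\hat\psi(v_k)\le\psi_k$ for $k=1,\dots,K$. It is piecewise linear and nonincreasing, and the endpoints of its pieces are among the points $(v_k,\psi_k)$. In particular, $\hat\psi(v_K)=0$.

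Number the pieces from left to right. Let $B_j$ be the set of $k$ for which $[v_k,v_{k+1}]$ lies in the $j$th piece. The width, drop and midpoint of that piece are
$$\omega_j=\sum_{k\in B_j}p_k,\qquad D_j=\sum_{k\in B_j}d_k,\qquad \bar v_j=\sum_{i<j}\omega_i+\frac{\omega_j}2.$$
Integration by parts gives $\hat H:=\int_0^{v_K}\hat\psi=\sum_jD_j\bar v_j$. We claim that
$$\hat H\le\frac{K-1}K\,H. \tag{9}$$
This is the planar staircase form of a multiplicity bound of Hanes (2002); we give a direct proof.

By convexity, $D_j/\omega_j$ is nonincreasing. For $i<j$, it follows that $D_j\omega_i\le D_i\omega_j$, and hence $D_j\omega_i\le\sqrt{D_i\omega_iD_j\omega_j}$. Using Cauchy–Schwarz and $\sum_j|B_j|=K-1$, we obtain
$$2\hat H=\sum_jD_j\omega_j+2\sum_{i<j}D_j\omega_i\le\Big(\sum_j\sqrt{D_j\omega_j}\Big)^2\le(K-1)\sum_j\frac{D_j\omega_j}{|B_j|}.$$
On the other hand, $\psi_k\ge\hat\psi(v_k)$, and $\hat\psi$ has slope $-D_j/\omega_j$ on the $j$th piece. Therefore
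$$H-\hat H\ge\sum_j\frac{D_j}{2\omega_j}\sum_{k\in B_j}p_k^2\ge\frac12\sum_j\frac{D_j\omega_j}{|B_j|}\ge\frac{\hat H}{K-1},$$
which is (9).

*Step 3: a random schedule.* Draw $a$ independent pairs $(\kappa_i,\tau_i)$ as follows. The index $\kappa_i$ is uniform on $\{1,\dots,K-1\}$. Given $\kappa_i$, with $\kappa_i\in B_j$, the priority $\tau_i$ is uniform on $(j-1,j)$. Define
$$\Lambda(\tau)=\sum_{i=1}^{a-1}p_{\kappa_i}1_{\{\tau_i<\tau\}}.$$
Let $\Theta$ be an independent uniform variable on $(0,1)$, and set $\xi_k=\Lambda(j-1+\Theta)$ for $k\in B_j$. The sequence $\xi$ is nondecreasing, so (8) holds for every realization.

For $k\in B_j$, we have $\mathbb E\xi_k=\frac{a-1}{K-1}\bar v_j$. By (9),
$$\mathbb E\sum_kd_k\xi_k=\frac{a-1}{K-1}\hat H\le\frac{a-1}K\,H. \tag{10}$$

Next, lay intervals $J_1,\dots,J_a$ of lengths $p_{\kappa_1},\dots,p_{\kappa_a}$ end to end from $0$, in increasing order of $\tau_i$. They have disjoint interiors and are exchangeable, so $\mathbb E\int_{J_a}f\le F/a$. The interval $J_a$ starts at $\Lambda(\tau_a)$. Conditionally on $\kappa_a=k$, it therefore has the law of $[\xi_k,\xi_k+p_k]$. Hence
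$$\mathbb E\sum_k\int_{\xi_k}^{\xi_k+p_k}f=(K-1)\,\mathbb E\int_{J_a}f\le\frac{K-1}a\,F. \tag{11}$$
Taking expectations in (8) and applying (10) and (11) gives
$$\int_0^\infty W\le\Big(1+\frac{K-1}a\Big)F+\Big(1+\frac{a-1}K\Big)H,$$
which is (6). $\square$

### 6.3 Proof of Proposition 2.2

All ladders agree up to relabeling, so by Theorem 2.1 it suffices to solve one. After rescaling, $X$ is uniform on $[0,K]$, $J=Y-1$ is uniform on $\{0,\dots,K-1\}$, and $c=X+J$. We have $\alpha^*(t)=t/K$ on $[0,K]$.

With probability $(a+1)/K$, proceed as follows. Draw independent standard uniform variables $\Theta$ and $R$. Given these, draw $I$ and $J$ independently from the binomial law with parameters $(a,\Theta)$, and set $X=I+R$. A binomial variable with a uniform success probability is uniform on its range. Thus $I$ and $J$ are uniform on $\{0,\dots,a\}$, and $c$ is uniform on $[0,2a+1]$.

With the remaining probability, let $X$ be uniform on $[a+1,K]$ and $J=\lfloor X\rfloor$. The marginals are correct. Since $K\le2a+1$,
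$$P(c\le t)\ge\frac{a+1}{2a+1}\cdot\frac tK,\qquad 0\le t\le K.$$

Conversely, suppose that a plan attains $\rho s$, and put $I=\lfloor X\rfloor$. Summing (1) over $t=1,\dots,K$ gives
$$\rho\,\frac{K+1}2\le\mathbb E(K-I-J)_+\le\mathbb E(a-I)_++\mathbb E(K-a-J)_+=\frac{a(a+1)+(K-a)(K-a+1)}{2K}.$$
For both $K=2a$ and $K=2a+1$, this says that $\rho\le(a+1)/(2a+1)$. $\square$

### 6.4 Proof of Theorem 2.4

*Step 1: duality.* The couplings form a weakly compact convex set, on which $P_\pi(c\le t)$ is upper semicontinuous. By Lemma 2.1, it suffices to show that
$$\max_\pi\mathbb E_\pi w(c)\ge\sum_l\zeta_lg(\alpha^*(t_l))$$
for all thresholds and weights.

The function $w(c)$ is bounded and upper semicontinuous. By the duality theorem of Kellerer (1984), the maximum equals the infimum of $\sum_i\mathbb E\phi_i(X_i)$ over bounded Borel functions with $\sum_i\phi_i(x_i)\ge w(c(x_1,\dots,x_n))$ everywhere. Since $\sum_i\inf\phi_i\ge0$, we may add constants summing to zero to make every $\phi_i$ nonnegative.

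For $n=2$, the proofs of Lemma 2.2 and of sufficiency in Theorem 2.2 now apply unchanged. This gives the first assertion.

*Step 2: the linear guarantee.* We use an averaging bound familiar from risk aggregation (Wang et al. 2013). Let $f_i=\phi_i(X_i)^\downarrow$, fix $y>0$, and put $\theta=1/(n+y)$. We claim that
$$W(s)\le\frac1{y\theta s}\sum_i\int_{\theta s}^{(1+y)\theta s}f_i(u)\,du,\qquad s>0. \tag{12}$$
We may assume that $s\le\alpha^*(t_l)$ for some $l$. Let $t$ be the smallest such threshold, and take a coupling with $P(c\le t)\ge s$. After enlarging the probability space, there are standard uniform variables $U_i$ with $\phi_i(X_i)=f_i(U_i)$ almost surely.

The event $\{c\le t,\ U_i>\theta s\text{ for all }i\}$ has probability at least $s-n\theta s=y\theta s$. Choose a subevent $B$ of exactly this probability. On $B$ we have $W(s)\le w(t)\le\sum_if_i(U_i)$. Since $f_i$ is nonincreasing,
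$$\mathbb E[f_i(U_i)1_B]\le\int_{\theta s}^{(1+y)\theta s}f_i.$$
Averaging over $B$ proves (12).

Integrating (12) over $s$ and exchanging the integrals gives
$$\sum_l\zeta_l\,\alpha^*(t_l)\le\frac{(n+y)\ln(1+y)}y\sum_i\mathbb E\phi_i(X_i).$$
We take the infimum over $y$ and apply Step 1.

*Step 3: sharpness.* For $n=2$, letting $y\downarrow0$ gives $A_2\le2$, and the examples in Theorem 2.3 rule out every constant above $1/2$.

For $n\ge3$, let $y_n$ be the positive root of $y^2=n((y+1)\ln(y+1)-y)$, and put
$$a_n=\frac{(y_n+n)^2}{n(y_n+1)}=\frac{(n+y_n)\ln(1+y_n)}{y_n}\ge A_n.$$
Take uniform marginals on $(0,1)$ and the cost $c(u)=na_n/\sum_iu_i^{-1}$. Proposition 6 of Vovk and Wang (2020) states that this is a precise merging function, which means that $\alpha^*(t)=t$ for all $t\in(0,1)$.

If a coupling attains $\rho s$, then for every $T>1$,
$$\rho\ln T\le\int_1^TP(c\le1/z)\,dz\le\mathbb E\min(1/c,T)\le\sum_i\mathbb E\min\Big(\frac1{na_nU_i},T\Big)=\frac{1+\ln(na_nT)}{a_n}.$$
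Letting $T\to\infty$ gives $\rho\le1/a_n\le1/A_n$. Together with Step 2, this also shows that $a_n=A_n$. $\square$

### 6.5 Proof of Theorem 3.1

Let $\Delta=\sup_t|\hat\alpha(t)-\alpha^*(t)|$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) to each set $S$ in (7). A union bound gives $P(\Delta>\varepsilon)\le2^{K+1}e^{-2N\varepsilon^2}$, so $\mathbb E\Delta\lesssim\sqrt{K/N}$. We now condition on the first sample.

We have $|r_l^m|\le1$ and $\|e^m\|_2^2\le2$. With the stated step sizes, exponential weighting has regret at most $\frac32\sqrt{N\ln(L+1)}$ (Cesa-Bianchi and Lugosi 2006). Projected gradient ascent on $[0,1]^K$ has regret at most $\frac32\sqrt{NK}$ (Zinkevich 2003). Thus
$$\max_l\sum_mr_l^m+\sum_k\Big(\sum_me_k^m\Big)_+\le\sum_m\big(\zeta^m\!\cdot r^m+\psi^m\!\cdot e^m\big)+\tfrac32\sqrt{N\ln(L+1)}+\tfrac32\sqrt{NK}. \tag{13}$$

Let $\bar r^m$ and $\bar e^m$ be the conditional means of $r^m$ and $e^m$ given the past, and let $\pi\in\Pi_1$ attain $g$. The rule $y^m$ maximizes its criterion pointwise, so it does at least as well as $\pi$:
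$$\zeta^m\!\cdot\bar r^m+\psi^m\!\cdot\bar e^m\le\sum_l\zeta_l^m\big(\gamma_l-P_\pi(c\le t_l)\big)\le\Delta.$$
The Azuma–Hoeffding inequality and the orthogonality of martingale differences give, respectively,
$$\mathbb E\max_l\sum_m(\bar r_l^m-r_l^m)\lesssim\sqrt{N\ln(L+1)},\qquad \mathbb E\Big\|\sum_m(\bar e^m-e^m)\Big\|_1\le\sqrt{NK}.$$
The averages of $\bar r_l^m$ and $\bar e_k^m$ over $m$ are $\gamma_l-P_{\hat\pi}(c\le t_l)$ and $P_{\hat\pi}(Y=k)-p_k$. Divide (13) by $N$, take expectations over both samples, and use $L\le NK$. This yields
$$\mathbb E\Big[\max_l\big(\gamma_l-P_{\hat\pi}(c\le t_l)\big)+\sum_k\big(P_{\hat\pi}(Y=k)-p_k\big)_+\Big]\lesssim\sqrt{\frac{K+\ln N}N}.$$
The maximum is nonnegative because it includes $l=0$.

Finally, given $t$, let $t_l$ be the largest threshold not exceeding it. The function $\hat\alpha$ vanishes below the observed costs and changes only at those costs, so $g(\hat\alpha(t))=\gamma_l$. Since $g$ is 1-Lipschitz,
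$$g(\alpha^*(t))-P_{\hat\pi}(c\le t)\le\Delta+\gamma_l-P_{\hat\pi}(c\le t_l).$$
Taking the supremum over $t$ completes the proof. $\square$
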